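# Tuning the Graph and the Algorithm Together in Graph-Based Semi-Supervised Learning with Tight Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation is usually run on a Gaussian kernel graph. If the graph is fixed, $O(\log n)$ instances with $n$ nodes suffice to tune one algorithm hyperparameter to constant accuracy. If the bandwidths are tuned too, the known worst-case guarantees are polynomial in $n$.

We determine the sample complexity of tuning $p$ bandwidths jointly with the algorithm hyperparameters. We assume nothing about the distances, the range of the bandwidths or the distribution. The benchmark counts a prediction as correct when its score wins by a factor $1+\gamma$, and the following rates hold even for $\gamma=2^{-n}$. The harmonic and smoothing algorithms need $\Theta(p\log n/\epsilon^2)$ instances. Normalized propagation needs $\Theta(\log n/\epsilon^2)$ instances with one bandwidth, but $\Theta(p\log^2 n/\epsilon^2)$ with two or more. For fixed $p$, our learners run in polynomial time in the logarithmic cases and in quasi-polynomial time otherwise.

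The logarithmic rates fail at $\gamma=0$, and any polylogarithmic bound there would imply $\mathsf{VP}\ne\mathsf{VNP}$. We also extend the analysis to Simplified Graph Convolution networks.

## 1 Introduction

Graph-based semi-supervised learning predicts missing labels by spreading the known ones along a similarity graph. The user must choose both the graph, typically through the bandwidths of a Gaussian kernel, and the rule that spreads the labels. In the data-driven approach, these choices are learned from earlier instances from the same domain.

Du, Huang and Sharma (2025) analyzed the second choice with the graph fixed. They proved that three classical one-parameter families each have pseudo-dimension $\Theta(\log n)$. They left open how to tune several hyperparameters, and how to tune efficiently.

Both questions become hard once the bandwidths are included. A bandwidth sits in an exponent, so the decision boundaries are not algebraic. A direct Lipschitz covering depends on the range of the bandwidths and the spread of the distances, and neither is bounded. We answer both questions in this setting, up to a relative tolerance on the scores whose cost is doubly logarithmic.

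### 1.1 Contributions

The table shows our results for a tolerance $2^{-\mathrm{poly}(n)}\le\gamma\le1/4$ and $m$ training instances.

| Family | Bandwidths | Sample complexity | Tuning time |
|---|---|---|---|
| Harmonic, smoothing | $p\ge1$ | $\Theta(p\log n/\epsilon^2)$ | $(mn)^{O(p)}$ |
| Normalized | $p=1$ | $\Theta(\log n/\epsilon^2)$ | $(mn)^{O(1)}$ |
| Normalized | $p\ge2$ | $\Theta(p\log^2 n/\epsilon^2)$ | $(mn)^{O(p\log n)}$ |

Running times omit a polynomial in the input length.

- We prove matching upper and lower bounds for joint tuning (Theorem 3.1). Families that have the same complexity on a fixed graph separate when the graph is learned. The main tool is a well-conditioned formula for hitting probabilities that holds for arbitrary edge weights.
- We give tuning algorithms that need no smoothness assumption (Theorem 3.2). Polynomial-time tuning of two bandwidths for a fixed normalized algorithm would solve $N$-variable 3-SAT in time $2^{O(\sqrt N)}$.
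- We show that with zero tolerance a single bandwidth already has pseudo-dimension $\Omega(\log^2 n)$. An $n^{o(1)}$ upper bound would give a superpolynomial lower bound for the permanent (Theorem 3.3).
- For Simplified Graph Convolution of depth $J$, we obtain a bound that is logarithmic in $J$ and free of degree assumptions. The dependence on $J$ is necessary (Theorem 4.1).

### 1.2 Related Work

**Learning the graph.** Balcan and Sharma (2021) introduced the problem of learning the kernel from instances. They state a $\Theta(n)$ pseudo-dimension bound for one Gaussian bandwidth. Their lower bound uses min-cut labeling, which is not among our algorithms. Their efficient methods for weighted graphs, and those of Sharma and Jones (2023), assume smoothly distributed distances. Balcan, Nguyen and Sharma (2024) treat several kernel parameters using Pfaffian functions and obtain bounds polynomial in $n$. These results concern $\gamma=0$, so our exponential improvement is for a slightly relaxed benchmark. Theorem 3.3 explains the relaxation.

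**Hyperparameter selection.** Le, Nguyen and Nguyen (2026) and Nguyen and Nguyen (2026) give bounds for several hyperparameters under semi-algebraic assumptions, which exclude Gaussian weights. Sharma (2026) proves computational hardness of tuning for other algorithm families.

**Techniques.** Parametric shortest paths can have $n^{\Theta(\log n)}$ breakpoints (Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001; Gajjar and Radhakrishnan, 2019). This is the origin of our $\log^2 n$. Lemma 3.7 is a variant of those constructions that reads out digits, and we claim no novelty for counting shortest paths. Our one-bandwidth case uses the small integer slopes familiar from Karp and Orlin (1981).

Counting sign patterns in rounds follows Bartlett, Maiorov and Meir (1998). Spanning-tree bases for badly scaled networks appear in Vavasis (1994), and our approximation of $e^{-t}$ is from Cody, Meinardus and Varga (1969). The circuit barrier adapts the reasoning behind the $\tau$-conjectures of Koiran (2011) and Koiran et al. (2015). It does not rely on those conjectures, for which Frijio (2026) gives a disproof.

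## 2 Preliminaries

**Notations.** We write $(1\pm\eta)Z$ for a number between $(1-\eta)Z$ and $(1+\eta)Z$. For $0<\gamma\le1/4$, put $\Lambda=\log_2\log_2(1/\gamma)$. Lower bounds are for sufficiently large $n$.

**Instances.** An instance $X$ consists of:

- a connected graph with at most $n$ nodes and at most $n$ classes;
- a nonempty labeled set $L$, with one-hot label matrix $Y$;
- a nonempty set of unlabeled test nodes $u$, with true labels $y_u$;
- a vector $\Delta_e\in\mathbb R^p$ for each edge $e$.

The kernel hyperparameter $\theta\in[0,\infty)^p$ gives weights
$$w_e=e^{-\langle\theta,\Delta_e\rangle},$$
with weight matrix $W$ and degree matrix $D=\mathrm{diag}(d_v)$. For a Gaussian kernel, $\Delta_e$ lists the squared distances in $p$ groups of features, and $\theta_i=1/\sigma_i^2$.

**Hyperparameter selection.** A hyperparameter vector $\rho$ determines nonnegative scores $F_{uk}$ for each node $u$ and class $k$. A test node is *$\gamma$-correct* if
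$$F_{u,y_u}>(1+\gamma)F_{uk}\qquad\text{for all }k\ne y_u .$$
Let $H^\gamma_\rho(X)$ be the fraction of test nodes that are not $\gamma$-correct. Then $H^0_\rho$ is the 0-1 loss, with ties counted as errors.

The *sample complexity* is the least number of i.i.d. instances from which some learner, for every distribution, finds with probability $0.99$ a vector $\hat\rho$ satisfying
$$\mathbb E\,H^0_{\hat\rho}\le\inf_\rho\mathbb E\,H^\gamma_\rho+\epsilon .$$
Thus the learner is charged its true 0-1 loss. For $\gamma=2^{-b}$, the benchmark forfeits only those predictions whose scores agree to about $b$ significant bits.

**Complexity measures and generalization bounds.** Consider a list of two-class instances with one test node each. It is *$\gamma$-shattered* if, for every choice of true labels, some $\rho$ makes all the test nodes $\gamma$-correct. We use two standard results.

**Theorem 2.1** (Li, Long and Srinivasan, 2001; Anthony and Bartlett, 1999, Theorem 5.2). *For a $[0,1]$-valued class of pseudo-dimension $d\ge1$, $O(d/\epsilon^2)$ samples give $\epsilon$-uniform convergence with probability $0.99$. Agnostically learning all binary functions on $d$ points with this confidence needs at least $d/(320\epsilon^2)$ samples, for $\epsilon<1/64$.*

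In particular, $d$ instances that are $\gamma$-shattered force sample complexity $\Omega(d/\epsilon^2)$.

**Theorem 2.2** (Warren, 1968; Basu, Pollack and Roy, 2006). *Any $s\ge q$ real polynomials of degree at most $d$ in $q$ variables realize at most $(O(sd/q))^q$ sign vectors in $\{-,0,+\}^s$. For integer coefficients of bit length $I$, an algebraic point realizing each sign vector can be computed in total time $(2sd)^{O(q)}I^{O(1)}$.*

## 3 Label Propagation with a Learned Graph and Its Guarantees

### 3.1 Algorithm Families

**Smoothing family.** Following Delalleau et al. (2005), let
$$F=\lambda(D-W+\lambda I_L)^{-1}Y,\qquad\lambda=e^{-\tau}>0,$$
where $I_L$ is the diagonal indicator of $L$. We tune $\rho=(\theta,\tau)$.

**Harmonic family.** This is the limit $\lambda\to\infty$ (Zhu, Ghahramani and Lafferty, 2003). The score $F_{uk}$ is the probability that the random walk from $u$ first meets $L$ in class $k$. We tune $\rho=\theta$.

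**Normalized family.** For $\alpha\in(0,1)$ and $\delta\in[0,1]$, let
$$F=(I-\alpha D^{-\delta}WD^{\delta-1})^{-1}Y=D^{1-\delta}(D-\alpha W)^{-1}D^{\delta}Y. \tag{1}$$
We write $e^{-\tau}=(1-\alpha)/\alpha$ and tune $\rho=(\theta,\tau,\delta)$. Taking $\delta=1/2$ gives local and global consistency (Zhou et al., 2003). Fixing $\alpha$ gives the normalized adjacency family of Du et al.

### 3.2 Sample Complexity and Running Time Guarantees

*Case I* means the smoothing or harmonic family with any $p$, or the normalized family with $p=1$. *Case II* means the normalized family with $p\ge2$. Put
$$d^*=\begin{cases}p(\log n+\Lambda)&\text{in Case I},\\ p(\log^2n+\Lambda)&\text{in Case II}.\end{cases}$$

**Theorem 3.1.** *For $0<\gamma\le1/4$ and $\epsilon<1/64$, the sample complexity is $O(d^*/\epsilon^2)$. If $\Lambda\le\log^2n$, it is $\Theta(d^*/\epsilon^2)$. The lower bound holds for every fixed $\alpha$ and $\delta$, and for complete Gaussian graphs on Euclidean points.*

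**Theorem 3.2.** *Given $m$ instances with rational data of total length $I$, one can compute an algebraic point $\hat\rho$ and a number $v$ such that*
$$\sum_iH^0_{\hat\rho}(X_i)\le v\le\min_\rho\sum_iH^\gamma_\rho(X_i).$$
*This $\hat\rho$ attains the upper bound of Theorem 3.1. The running time is*
$$(mn\log\tfrac1\gamma)^{O(p)}I^{O(1)}\ \text{ in Case I},\qquad (mn)^{O(p\log n)}(\log\tfrac1\gamma)^{O(p)}I^{O(1)}\ \text{ in Case II}.$$
*The same holds with any coordinates of $\rho$ fixed to rational values.*

*Conversely, fix $\alpha$, $\delta$, $p=m=2$ and $\gamma=1/4$. If such a number $v$ can be computed in polynomial time for the normalized family, then $N$-variable 3-SAT can be decided in time $2^{O(\sqrt N)}$.*

**Theorem 3.3.** *For each of the three families, the exact loss class $\{H^0_\rho\}$ has pseudo-dimension $\Omega(p\log^2n)$. Moreover, for $p=1$:*

1. *If the pseudo-dimension is $n^{o(1)}$, the permanent has no polynomial-size algebraic branching programs over $\mathbb R$.*
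2. *If it is $(\log n)^{O(1)}$, then $\mathsf{VP}\neq\mathsf{VNP}$ over $\mathbb R$.*

We now state the lemmas behind these theorems. The proofs are in Appendix A.

**Upper Bound.** All three families can be expressed through random walks absorbed at a ground node $0$. Let $\Gamma$ be a connected multigraph on $V\cup\{0\}$, with $|V|\le n$ and at most $E=2n^2$ edges. Edge $e$ has *cost* $\ell_e\in\mathbb R$ and conductance $e^{-\ell_e}$. For a set $\mathcal B$ of edges at $0$, let $h_{\mathcal B}(u)$ be the probability that the walk from $u$ first reaches $0$ through $\mathcal B$.

Order the edges by cost, breaking ties by index, and let $T$ be the resulting minimum spanning tree. Let $b_x$ be the largest cost on the path in $T$ from $x$ to $0$. Give a step from $x$ along $e$ the length
$$a(x,e)=\max\{0,\ell_e-b_x\}.$$
Call $\varphi:V\to\mathbb R$ *feasible* if, with $\varphi(0)=0$,
$$\varphi(x)\le a(x,e)+\varphi(y)$$
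for every $x\in V$ and every edge $e=xy$ that lies within $V$ or belongs to $\mathcal B$. The zero function is feasible. So is the shortest-path distance $\varphi_{\mathcal B}$ to $0$ through $\mathcal B$, when it is finite.

**Lemma 3.4.** *(a) For every feasible $\varphi$,*
$$h_{\mathcal B}(u)=e^{-\varphi(u)}\chi_u^{\top}A^{-1}r,\qquad\chi_u\in\{0,1\}^V,\qquad\det A\ge1 .$$
*Each entry of $A$ and $r$ is a sum of at most $E$ terms $\pm e^{-t}$, with $t=\ell_e-\ell_f-\varphi(x)+\varphi(z)\ge0$. The vectors $\chi_u$, the signs and the indices depend only on $\Gamma$, $\mathcal B$ and the edge order.*

*(b) $h_{\mathcal B}(u)\ge(E+1)^{-n}e^{-\varphi_{\mathcal B}(u)}$.*

Every exponential inside $A$ and $r$ lies in $(0,1]$, so it can be replaced by a low-degree rational function, however extreme $\theta$ is.

Harmonic and smoothing scores sum to one, and $\varphi=0$ suffices for them. In the normalized family the walk can also be absorbed at unlabeled nodes, so all class scores can be tiny. We must then factor out $e^{-\varphi_{\mathcal B}}$, and determining these shortest paths costs the second logarithm.

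**Lemma 3.5.** *There are losses $\widetilde H_\rho$ with $H^0_\rho\le\widetilde H_\rho\le H^\gamma_\rho$ whose class has pseudo-dimension $O(d^*)$.*

**Lower Bound.** A *network* is a layered digraph without parallel arcs, with first layer $\{u\}$ and last layer $\{v_+,v_-\}$. Every node lies on a path from the first layer to the last; we delete other nodes without comment. Given positive arc weights, let $Z_\pm$ be the sum, over paths from $u$ to $v_\pm$, of the product of the weights.

To make an instance, forget the directions, multiply all arc weights by a factor $\xi$, label $v_\pm$ with $\pm$, and test at $u$. Then add edges of weight one:

- For the normalized family, attach an unlabeled leaf to each node.
- For the harmonic family, join each node other than $v_\pm$ to two new labeled nodes, one of each class.

**Lemma 3.6.** *Suppose the network has $\nu$ nodes, depth $J$ and weights in $[1/\Phi,\Phi]$. Let $0<\eta\le1/2$ and $\xi\le\eta(1-\alpha^2)(\nu\Phi)^{-2\nu}/10$, reading $\alpha=0$ in the harmonic case. Then the normalized scores of $u$ are $(1\pm\eta)Z_+$ and $(1\pm\eta)Z_-$, up to a common positive factor. The harmonic scores satisfy*
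$$F_{u+}-F_{u-}=(\xi/2)^J\big[(1\pm\eta)Z_+-(1\pm\eta)Z_-\big].$$

**Lemma 3.7.** *For integers $r,k\ge1$, there are $rk$ networks of depth at most $5^r$ and width at most $r2^k+1$, and a number $C=2^{O(r(k+\log r))}$, with the following property. Each arc has a cost $A_e+B_es$ with integers $|A_e|,|B_e|\le C$. For each $\sigma\in\{\pm\}^{rk}$ there is an integer $s\in[0,C)$ at which, in every network $i$, the cheapest path to $v_{\sigma_i}$ costs at least $1$ less than every path to the other terminal. Each node of the penultimate layer has exactly one outgoing arc.*

With two bandwidths, one supplies the intercepts $A_e$ and the other the slopes $B_e$. With one bandwidth, we create the intercepts by cancellation, which makes the margin tiny. This is where $\Lambda$ enters the lower bound.

## 4 GNNs with a Learned Graph and Their Guarantees

In Simplified Graph Convolution (Wu et al., 2019), nodes have features $z_v\in\mathbb R^d$ and labels $\pm1$. Add self-loops of weight $\beta=e^{-\tau}$ to the kernel graph, and let $S$ be its symmetrically normalized adjacency matrix. For depth $J$ and a readout vector $\|\omega\|\le1$, put
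$$f(u)=\sum_v(S^J)_{uv}\langle\omega,z_v\rangle,\qquad g(u)=\sum_v(S^J)_{uv}\|z_v\| .$$
The prediction is the sign of $f(u)$. Call $u$ $\gamma$-correct if $y_uf(u)>\gamma g(u)$. We learn $\rho=(\theta,\tau,\omega)$.

**Theorem 4.1.** *For $5\le J\le n/2$, $0<\gamma\le1/4$ and $\epsilon<1/64$, the sample complexity is*
$$O\!\left(\frac{p\log n\log J+(p+d)(\log n+\Lambda)}{\epsilon^2}\right).$$
*For $p\ge2$ it is $\Omega(p\log n\log J/\epsilon^2)$, even when $d=1$ and $\beta=1$.*

The proof is in Appendix B. For comparison, the sample bound of Du et al. for a fixed graph and an additive margin contains $dJ$ times the logarithm of a degree ratio. That ratio is unbounded when bandwidths vary.

## 5 Conclusion

Bandwidths and algorithm hyperparameters can be tuned together from a number of instances polylogarithmic in $n$. Whether the rate is $\log n$ or $\log^2n$ depends on the propagation rule and the number of bandwidths.

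We do not settle the rate for $\gamma=0$, or more generally for $\Lambda>\log^2n$. By Theorem 3.3, a polylogarithmic bound at $\gamma=0$ would resolve a central problem of algebraic complexity.

## Appendix A: Proofs in Section 3

### A.1 Proof of Lemma 3.4

**(a)** Root $T$ at $0$, and let $e_x$ be the parent edge of $x$. Let $C_x$ be the component of $x$ in the subgraph of edges preceding $e_x$.

By Kruskal's algorithm, $C_x$ is connected by tree edges preceding $e_x$. It therefore consists of $x$ and some of its descendants. Hence $0\notin C_x$, and the matrix $Q$ with columns $\mathbf 1_{C_x}$ is unitriangular in a suitable order.

Every $y\in C_x$ has $b_y\ge\ell_{e_x}$. The edges connecting $C_x$ thus have length zero in both directions, so $\varphi$ is constant on $C_x$. An edge $e$ with exactly one end $y\in C_x$ does not precede $e_x$, so
$$a(y,e)\le\ell_e-\ell_{e_x}. \tag{2}$$

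Let $M$ be the Laplacian with row and column $0$ deleted. Then $Mh_{\mathcal B}=g$, where $g_y$ is the total conductance of the edges of $\mathcal B$ at $y$. Define
$$A_{xz}=e^{\ell_{e_x}+\varphi(x)-\varphi(z)}(Q^{\top}MQ)_{xz},\qquad r_x=e^{\ell_{e_x}+\varphi(x)}(Q^{\top}g)_x .$$
With $\zeta=A^{-1}r$ we obtain
$$h_{\mathcal B}(u)=\sum_{z:\,u\in C_z}e^{-\varphi(z)}\zeta_z=e^{-\varphi(u)}\sum_{z:\,u\in C_z}\zeta_z .$$
By the matrix-tree theorem, $\det A=\det M\cdot\prod_xe^{\ell_{e_x}}\ge1$.

The entry $(Q^\top MQ)_{xz}$ is a sum of terms $\pm e^{-\ell_e}$ over the edges that leave both $C_x$ and $C_z$. Let $y$ be the end of such an edge in $C_x$. Its end in $C_z$ is either $y$ or the other end, and is not $0$. In both cases feasibility and (2) give
$$\varphi(x)-\varphi(z)\le a(y,e)\le\ell_e-\ell_{e_x},$$
which says $t\ge0$. Likewise, an edge $e=y0\in\mathcal B$ with $y\in C_x$ has $\varphi(x)\le a(y,e)\le\ell_e-\ell_{e_x}$. This handles $r$.

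**(b)** Delete from $T$ an edge of cost $b_x$ on the path from $x$ to $0$. All edges across the resulting cut cost at least $b_x$. So the effective conductance between $x$ and $0$ is at most $Ee^{-b_x}$.

Fix an edge $e$ at $x$, and consider an excursion of the walk from $x$. Its probabilities of starting with $e$ and of reaching $0$ are $e^{-\ell_e}$ and the effective conductance, each divided by the total conductance at $x$. The first excursion that does at least one of these starts with $e$ with probability at least
$$\frac{e^{-\ell_e}}{e^{-\ell_e}+Ee^{-b_x}}\ge\frac{e^{-a(x,e)}}{E+1}.$$
Apply this bound and the strong Markov property along a shortest path, which has at most $n$ edges. ∎

### A.2 Proof of Lemma 3.5 and the Upper Bound in Theorem 3.1

**Step 1: rescaled scores.** We define $G_{uk}$, proportional to $F_{uk}$ for each fixed $u$, such that
$$\max_kG_{uk}\ge(E+1)^{-n}. \tag{3}$$
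Graph edges have cost $\ell_e=\langle\theta,\Delta_e\rangle$.

For smoothing, join each labeled node to $0$ at cost $\tau$. For the harmonic family, merge $L$ into $0$ and delete loops. In both cases $F_{uk}=h_{\mathcal B_k}(u)$, where $\mathcal B_k$ contains the ground edges arising from class $k$. Take $G=F$ and apply Lemma 3.4(a) with $\varphi=0$. The scores sum to one, so (3) holds.

For the normalized family, add an edge $v0$ of cost $\ell_e+\tau$ for each node $v$ and each graph edge $e$ at $v$. Then $M=(D-\alpha W)/\alpha$. Write $h_v$ and $\varphi_v$ for $h_{\mathcal B}$ and $\varphi_{\mathcal B}$ when $\mathcal B$ is the set of ground edges at $v$. By (1),
$$F_{uk}=\frac{d_u^{1-\delta}}{1-\alpha}\sum_{v\in L_k}h_v(u)\,d_v^{\delta-1},$$
where $L_k$ is the set of labeled nodes of class $k$.

Let $\mu_v$ be the least cost of a graph edge at $v$. Then $d_v=ne^{-\mu_v}s_v$, where
$$s_v=\frac1n\sum_{e\ni v}e^{-(\ell_e-\mu_v)}\in[1/n,1].$$
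Put $\psi_{uv}=\varphi_v(u)-(1-\delta)\mu_v$ and $\psi_u=\min_{v\in L}\psi_{uv}$. Apply Lemma 3.4(a) with $\varphi_v$, and set
$$G_{uk}=\sum_{v\in L_k}e^{-(\psi_{uv}-\psi_u)}\,s_v^{\delta-1}\,\chi_u^\top A_v^{-1}r_v .$$
All terms are positive. Lemma 3.4(b), applied to a node attaining $\psi_u$, gives (3).

**Step 2: rational approximation.** Let $P_K(t)=\sum_{j\le K}t^j/j!$. For every $t\ge0$,
$$0\le\frac1{P_K(t)}-e^{-t}=\frac{e^t-P_K(t)}{e^tP_K(t)}\le2^{-K}.$$
Indeed, for $j>K$ the coefficient of $t^j$ is $1/j!$ in the numerator and $\sum_{i\le K}\binom ji/j!\ge2^K/j!$ in the denominator.

Form $\widetilde G$ from $G$ by two replacements.

- Replace every $e^{-t}$ by $1/P_K(t)$. This keeps $s_v$ in $[1/n,1]$, where $s\mapsto s^{\delta-1}$ is $n^2$-Lipschitz.
- Replace $s^{\delta-1}$ by its binomial series in $1-s$, truncated at degree $nK$. The coefficients are polynomials in $\delta$ with values in $[0,1]$, so the error is at most $ne^{-K}$.

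Both $\det A$ and $\chi_u^\top\mathrm{adj}(A)r$ are polynomials of degree at most $n$ in the quantities $e^{-t}\in(0,1]$. The absolute values of their coefficients sum to $n^{O(n)}$, so they change by at most $n^{O(n)}2^{-K}$. Since $\det A\ge1$, some $K=O(n\log n+\log(1/\gamma))$ keeps every determinant above $1/2$ and, by (3), gives
$$|\widetilde G_{uk}-G_{uk}|\le\gamma G_u^*/10,\qquad G_u^*=\max_kG_{uk}.$$

*Accept* $u$ if $\widetilde G_{u,y_u}-(1+\gamma/2)\widetilde G_{uk}>0$ for all $k\ne y_u$. Let $\widetilde H_\rho$ be the fraction of test nodes not accepted.

The tested quantity is within $\gamma G_u^*/4$ of its exact version. If some $k\ne y_u$ attains $G_u^*$, the exact version is at most $-\gamma G_u^*/2$. If $u$ is $\gamma$-correct, it exceeds $\frac{\gamma}{2(1+\gamma)}G_u^*\ge\frac25\gamma G_u^*$ for all $k\neq y_u$. Hence $H^0_\rho\le\widetilde H_\rho\le H_\rho^\gamma$.

**Step 3: evaluation in rounds.** For a fixed instance, $\widetilde H_\rho$ is determined by rounds of sign tests. Each round tests $n^{O(1)}$ polynomials in $\rho$, which depend only on the instance and on earlier outcomes. Ties in minima are broken by index.

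1. Compare all edge costs. This fixes the order and makes each $a(x,e)$ and $\mu_v$ a known linear form.
2. For the normalized family, find all $\varphi_v(u)$ by repeated min-plus squaring. This takes $O(\log n)$ rounds of linear tests.
3. For the normalized family, compare the quadratic polynomials $\psi_{uv}$.
4. Perform the acceptance tests. After clearing positive denominators, they have degree $(nK)^{O(1)}$.

When $p=1$, stage 2 needs only one round. Each $a(x,e)$ has $\tau$-coefficient in $\{-1,0,1\}$, so a walk of at most $n$ steps has length $c\theta+j\tau$ with $j$ an integer and $|j|\le n$. Since $\theta\ge0$, only the least $c$ matters for each $j$. Given the order, these values of $c$ do not depend on $\rho$, and dynamic programming finds them. Thus $\varphi_v(u)$ is a minimum of at most $2n+1$ known linear forms.

The number of rounds is therefore $\kappa=O(1)$ in Case I and $\kappa=O(\log n)$ in Case II.

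**Step 4: counting.** Put $q=p+2$ and run the rounds on $m\ge q$ instances simultaneously. Apply Theorem 2.2 to each round, separately for each outcome of the earlier rounds. The number of possible loss vectors is at most
$$\big(n^{O(1)}m/q\big)^{q\kappa}K^{O(q)} .$$
If the instances are pseudo-shattered, this is at least $2^m$. Then $z=m/q$ satisfies
$$z\le\kappa\log_2z+O(\kappa\log n+\Lambda),$$
so $z=O(\kappa\log n+\Lambda)$. This proves Lemma 3.5.

Finally, let $\hat\rho$ minimize the empirical value of $\widetilde H_\rho$. By Theorem 2.1, with $O(d^*/\epsilon^2)$ instances,
$$\mathbb EH^0_{\hat\rho}\le\mathbb E\widetilde H_{\hat\rho}\le\inf_\rho\mathbb E\widetilde H_\rho+\epsilon\le\inf_\rho\mathbb EH^\gamma_\rho+\epsilon .\qquad∎$$

### A.3 Proof of Lemma 3.6

Let $w_{xy}$ be the network weights before scaling, and let $w_x=\sum_yw_{xy}\le\nu\Phi$.

In the normalized case, put $g=(D-\alpha W)^{-1}\mathbf 1_v$ for $v\in\{v_+,v_-\}$. The leaf at $x$ has value $\alpha g(x)$. Eliminating the leaves gives
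$$(1-\alpha^2+\xi w_x)g(x)=\alpha\xi\sum_yw_{xy}g(y)+\mathbb I[x=v].$$
By (1), the score is proportional to $g(u)d_v^\delta$, and $1\le d_v^\delta\le1+\eta/10$.

In the harmonic case, $f=F_{\cdot+}-F_{\cdot-}$ satisfies $f(v_\pm)=\pm1$. At the other network nodes the two added labeled neighbors cancel, so
$$(2+\xi w_x)f(x)=\xi\sum_yw_{xy}f(y).$$

Write $(a,b)=(1-\alpha^2,\alpha)$ in the first case and $(a,b)=(2,1)$ in the second. Expand the solution as a sum over walks from $u$ to $v_\pm$, stopped at the terminals in the harmonic case. Omit the common factor $1/a$ in the normalized case. A walk of length $j$ then contributes $(b\xi/a)^j\prod w_e$, times a factor in $[1-(j+1)\xi\nu\Phi/a,\,1]$.

The walks of length $J$ are exactly the directed paths, and for them this factor is at least $1-\eta/10$. Longer walks contribute at most $2(b\xi\nu\Phi/a)^{J+1}$ in total. Since $Z_\pm\ge\Phi^{-J}$, this is at most $(\eta/5)(b\xi/a)^JZ_\pm$. Both claims follow. ∎

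### A.4 Proof of Lemma 3.7

Put $R=r2^k$ and $\pi_j=2^{(k+2)(r-j)}$ for $0\le j\le r$. We use the integers
$$s=\sum_{j=1}^rs_j\pi_j,\qquad s_j\in\{0,\dots,2^k-1\}.$$
Their remainders $\bar s_j=\sum_{i>j}s_i\pi_i$ satisfy $0\le\bar s_j\le\pi_j/4$.

A *program* is a sequence of steps on the positions $\{0,\dots,R\}$. Each step lists allowed moves, with costs affine in $s$. A *run* makes one move per step. We use two kinds of step:

- $\mathrm{Pay}[f]$ stays at $x$ and costs $f(x)$.
- $\mathrm{Move}_j$ goes from any $x$ to any $x'$ and costs $\pi_j(x'-x)^2$.

Programs can be concatenated, reversed, and scaled by multiplying their costs. Define
$$Q_0^\pm=\mathrm{Pay}[\pm2xs],\qquad O_j=Q_{j-1}^+\,;\ \mathrm{Move}_j\,;\ Q_{j-1}^-,$$
$$Q_j^\pm=Q_{j-1}^\pm\,;\ \mathrm{Pay}[\pm\pi_jx^2]\,;\ 16R^2O_j\,;\ \mathrm{Pay}[\mp\pi_jx^2]\,;\ 16R^2O_j^{\rm rev}.$$
The intent is that $O_j$ adds $s_j$ to the position, while $Q_j^\pm$ stays in place and charges $\pm2x\bar s_j$.

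Precisely, fix $s$. We claim that there are constants $c_j^\pm$ and $c_j$ with the following properties, for runs from $x$ to $x'$.

- **(Q$_j$)** A run of $Q_j^\pm$ costs $c_j^\pm\pm2x\bar s_j$ plus a nonnegative *excess*. The excess is at least $4R^2\pi_j$ if $x'\ne x$.
- **(O$_j$)** A run of $O_j$ costs $c_j$ plus a nonnegative excess. The excess is at least $\pi_j/2$ if $x'\ne x+s_j$.
- In both cases, each $x\le R-j2^k$ starts a run of excess zero.

Property (Q$_0$) is immediate. Assume (Q$_{j-1}$).

*Proof of (O$_j$).* Consider a run $x\to x_1\to x_2\to x'$ through the three parts of $O_j$. Let $e_1,e_2$ be the excesses of the first and last parts. Up to a constant, the run costs
$$\big[e_1+2(x-x_1)\bar s_{j-1}\big]+\pi_j\big(x_2-x_1-\bar s_{j-1}/\pi_j\big)^2+e_2 .$$
The bracket is nonnegative if $x_1=x$. Otherwise it is at least $(4R^2-R/2)\pi_{j-1}\ge\pi_j$. Since $\bar s_{j-1}/\pi_j\in[s_j,s_j+1/4]$, the middle term is least at $x_2-x_1=s_j$, and is larger by at least $\pi_j/2$ at every other integer. Finally, $e_2\ge\pi_j$ if $x'\ne x_2$.

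If $x\le R-j2^k$, both $x$ and $x+s_j$ start zero-excess runs of $Q_{j-1}^\pm$. The minimum is therefore attained.

*Proof of (Q$_j$).* Consider a run $x\to x_1\to x_2\to x'$ through $Q_{j-1}^\pm$, $O_j$ and $O_j^{\rm rev}$, with unscaled excesses $e_1,e_2,e_3$. Use $\bar s_{j-1}=\bar s_j+\pi_js_j$. For a suitable constant $c_j^\pm$, the run costs $c_j^\pm\pm2x\bar s_j$ plus
$$e_1+16R^2(e_2+e_3)\pm\pi_j\big(2xs_j+s_j^2+x_1^2-x_2^2\big).$$
If $x_1=x$, $x_2=x_1+s_j$ and $x'=x_2-s_j$, then $x'=x$ and the last term vanishes. Otherwise $e_1+16R^2(e_2+e_3)\ge8R^2\pi_j$, while the last term has absolute value at most $4R^2\pi_j$. A zero-excess run is obtained by concatenating zero-excess runs. This completes the induction.

The length $q_j$ of $Q_j^\pm$ satisfies $q_0=1$ and $q_j=5q_{j-1}+4$. So $O_j$ has $4\cdot5^{j-1}-1$ steps. All coefficients are integers of absolute value at most $C=2R^2(16R^2)^r\pi_0$, and $s<C$.

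For each $j$ and each of the $k$ bits of $s_j$, take the layered graph of the runs of $O_j$ from position $0$. Join each final position, at cost zero, to $v_+$ or $v_-$ according to that bit of the position. By (O$_j$) and integrality, the terminal matching $s_j$ wins by at least $1$. ∎

### A.5 Proof of the Lower Bound in Theorem 3.1

We give three constructions, each using one or two coordinates of $\theta$. Placing copies on disjoint coordinates, with the other coordinates of $\Delta_e$ set to zero, multiplies the number of shattered instances by $p$ or $\lfloor p/2\rfloor$. Harmonic constructions also serve for the smoothing family, by taking $\lambda$ large.

To apply Lemma 3.6, give the added edges $\Delta_e=0$, and add a number $M$ to each coordinate in use on every arc. Then $\xi=e^{-M\|\theta\|_1}$, with the norm taken over the coordinates in use. This norm is at least $1$ in all three constructions.

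**(i) Two bandwidths: $\Omega(\log^2n)$ for the normalized family.** Apply Lemma 3.7 with $r=k$. The networks have at most $\nu=2^{O(k)}$ nodes, hence at most $2^\nu$ paths. Put $\Delta_e=(A_e,B_e)$ and $\theta=(t,ts)$ with $t=\nu+3$. In network $i$,
$$Z_{\sigma_i}\ge e^t2^{-\nu}Z_{-\sigma_i}\ge4Z_{-\sigma_i}.$$
Lemma 3.6, with $\eta=1/4$ and $M$ large, shows that these $k^2$ instances are $\frac14$-shattered. Take $k=\Theta(\log n)$.

**(ii) One bandwidth: $\Omega(\min\{\Lambda,\log^2n\})$.** Take the same networks, so that $C=2^{O(k^2)}$. Put
$$t=2\nu+3,\qquad\theta=t(s+1),\qquad c_e=e^{-t(A_e-B_e+4C)} .$$
Replace each arc by a positive and a negative arc whose signed weights sum to
$$e^{-\theta B_e}-e^{-\theta(B_e+c_e)}. \tag{4}$$
Since $\theta c_e\le tCe^{-2tC}\le1$, the value (4) is between $\frac12$ and $1$ times $\theta e^{-4tC}e^{-t(A_e+B_es)}$.

Flip the signs of the arcs into $v_-$, and merge the two terminals. Let $Z$ be the signed path sum. The total coming from the winning terminal exceeds the other total by a factor of at least $e^t4^{-\nu}\ge4$. So $Z$ has sign $\sigma_i$, and $|Z|\ge\exp(-2^{O(k^2)})$.

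Now replace each node other than $u$ by two copies, which record the product of the signs so far. This gives a network with at most $2\nu$ nodes and $Z_+-Z_-=Z$. Its values $\Phi$ and $Z_\pm$ are at most $\exp(2^{O(k^2)})$.

Apply Lemma 3.6 with $\eta=\exp(-2^{O(k^2)})$ chosen so that $\eta(Z_++Z_-)\le|Z|/2$. One value $M=2^{O(k^2)}$ works for all $s$, and $\xi\ge\exp(-2^{O(k^2)})$ because $\theta\le tC$. In both families, class $\sigma_i$ therefore wins by a factor of at least $1+\exp(-2^{O(k^2)})$. Take $k$ to be a small constant multiple of $\min\{\sqrt\Lambda,\log n\}$. If this is less than $1$, construction (iii) already gives the bound.

**(iii) One bandwidth: $\Omega(\log n)$ at $\gamma=1/4$.** Use the values $\theta=t^j$ for $0\le j<2^k$, with $t\to\infty$. It suffices to realize, with $O(2^k)$ nodes, any prediction sequence that starts with $+$ and flips just after prescribed indices $j_1<\dots<j_f$. The $k$ bits of $j$ then give $k$ shattered instances. Put $\Delta_i=t^{-j_i-1/2}$. Then $e^{-\theta\Delta_i}$ tends to $1$ for $j\le j_i$ and to $0$ for $j>j_i$.

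For the normalized family, take
$$Z_+=2\prod_{i\text{ odd}}(1+3e^{-\theta\Delta_i})\prod_{i\text{ even}}4,\qquad Z_-=\prod_{i\text{ odd}}4\prod_{i\text{ even}}(1+3e^{-\theta\Delta_i}).$$
Each factor is a bundle of at most four two-arc paths, and we pad $Z_-$ with a factor $1$. In the limit, $Z_+/Z_-$ alternates between $2$ and $1/2$ at the prescribed indices. Apply Lemma 3.6 with $\eta=1/10$.

For the harmonic family, join $u$ to class $-$ by a unit resistor, and to class $+$ through a ladder $N_1$. The ladder $N_i$ consists of an edge $e_i$ placed in parallel with $N_{i+1}$ for odd $i$, and in series with it for even $i$. Each edge into class $+$ ends at its own labeled node. Give $e_i$ weight $e^{-\theta\Delta_i}$ for odd $i\le f$, and $e^{\theta\Delta_i}$ for even $i\le f$. Let $e_{f+1}$ and $N_{f+2}$ be unit resistors.

In the limit, passing $j_i$ deletes $e_i$ if $i$ is odd and contracts it if $i$ is even. By induction from the far end, the remaining unit ladder has resistance in $[1/2,2/3]$ if it starts in parallel, and in $[3/2,2]$ if it starts in series. The ratio $F_{u-}/F_{u+}$ equals this resistance, as required.

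Together with Theorem 2.1, constructions (i)–(iii) give $\Omega(d^*/\epsilon^2)$ whenever $\Lambda\le\log^2n$.

**Euclidean realization.** Each construction uses finitely many strict inequalities, at values of $\theta$ whose first coordinate in use is positive. We may therefore add all missing edges with very large $\Delta_e$.

Next, add one large constant to each coordinate in use on all edges. This rescales $W$ and leaves the harmonic and normalized scores unchanged. Up to scale, each such coordinate is now a small perturbation of the squared distances of a regular simplex. It is therefore a matrix of squared Euclidean distances. ∎

### A.6 Proof of Theorem 3.2

**Algorithm.** We minimize $\sum_i\widetilde H_\rho(X_i)$ by following the rounds of Section A.2. For each realizable outcome of the earlier rounds, apply Theorem 2.2 to the earlier tests, the new tests and the linear constraints on $\rho$. Keep the sign vectors that extend that outcome and satisfy the constraints.

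An outcome of the last round determines the empirical loss. Return the least such loss as $v$, and its sample point as $\hat\rho$.

There are $(mn)^{O(p\kappa)}$ calls. Each concerns $mn^{O(1)}$ polynomials of degree $(nK)^{O(1)}$ in at most $p+2$ variables. With denominators cleared, these polynomials are sums and products of determinants of size at most $n$. They can be evaluated in polynomial time, so interpolation finds their coefficients in time $(nK)^{O(p)}I^{O(1)}$. The stated running times follow.

**Reduction.** Take a 3-CNF formula on $N=k^2$ variables, without repeated or tautological clauses. Assign one network of Section A.5(i) to each variable. Pad these networks at the source to equal depth, and write $Z^i_\pm$ for their path sums and $Z^i=Z^i_++Z^i_-$.

Series and parallel composition give a network with $\nu=2^{O(k)}$ nodes and
$$Z_+=\prod_iZ^i,\qquad Z_-=9\sum_{\text{clauses }c}\ \prod_{i\in c}Z^i_{\sigma(c,i)}\prod_{i\notin c}Z^i ,$$
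where $\sigma(c,i)$ is the value of variable $i$ that falsifies its literal in $c$.

If the formula is satisfiable, choose $s$ encoding a satisfying assignment. Then $Z_-/Z_+\to0$ at $\theta=(t,ts)$ as $t\to\infty$.

If it is unsatisfiable, take any $\theta$ and set each variable according to the larger of $Z^i_+$ and $Z^i_-$. Some clause is false, so $Z_-\ge\frac98Z_+$.

Apply Lemma 3.6 with $\eta=1/20$ and $\Phi=e^{C\|\theta\|_1}$. One integer $M=2^{O(k^2)}$ works for all $\|\theta\|_1\ge1$. With true label $+$, we obtain an instance $X_1$. In the unsatisfiable case it is misclassified whenever $\|\theta\|_1\ge1$, because $\frac98\cdot\frac{19}{21}>1$.

A second instance $X_2$ rules out small $\theta$. Its test node has true label $+$ and seven labeled neighbors, each carrying an unlabeled leaf of weight one. One neighbor has class $+$ and edge weight $1$. Six have class $-$ and edge weight $w=e^{-\|\theta\|_1}$.

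Eliminating the leaves as in Section A.3, a neighbor with edge weight $w$ contributes to its class in proportion to
$$f(w)=\frac{w(1+w)^\delta}{1+w-\alpha^2}\ge\frac w2f(1).$$
So $X_2$ is misclassified when $\|\theta\|_1\le1$. It is $\frac14$-correct for large $\|\theta\|_1$, since $f(w)\to0$.

Hence $v=0$ for satisfiable formulas and $v\ge1$ otherwise. The two instances can be written down in time $2^{O(\sqrt N)}$. ∎

### A.7 Proof of Theorem 3.3

The bound $\Omega(p\log^2n)$ is construction (ii) of Section A.5 with $k=\Theta(\log n)$.

For the implications, consider
$$P_N=\sum_{b\in\{0,1\}^N}\Big(\sum_ix_i(2b_i-1)\Big)\prod_jy_j^{b_j}\prod_{j,l}z_{jl}^{b_jb_l},$$
with indices in $\{0,\dots,N-1\}$. Since $y^b=1+b(y-1)$ for a bit $b$, this family is in $\mathsf{VNP}$. It is therefore a projection of a permanent of polynomial size (Valiant, 1979).

Suppose the permanent has polynomial-size branching programs. Then $P_N$ is the path sum of a layered graph with $N^{O(1)}$ nodes. After subdividing arcs, we may assume that there are no parallel arcs and that each arc carries a variable or a real constant.

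Let $t=2N$. Substitute the $i$-th unit vector for $x$, and put $y_j=e^{2^{j+1}\theta}$ and $z_{jl}=e^{-t2^{j+l}}$. The polynomial becomes
$$\sum_{a=0}^{2^N-1}\big(2\,\mathrm{bit}_i(a)-1\big)\,e^{2\theta a-ta^2}.$$
At $\theta=t(a_0+1/4)$, the term $a=a_0$ exceeds every other term in absolute value by a factor of at least $e^{t/2}>2^N$. The sign of the sum therefore gives bit $i$ of $a_0$.

Each arc now has the form $c_ee^{-\theta B_e}$ with $c_e$ real. Replace it by the signed pair
$$e^{-\theta B_e}-e^{-\theta(B_e+\zeta c_e)}=\zeta\theta c_ee^{-\theta B_e}+O(\zeta^2).$$
All paths have the same length, so for small $\zeta>0$ the signs at these $2^N$ values of $\theta$ are unchanged.

Double the nodes as in Section A.5(ii), and apply Lemma 3.6 with sufficiently small $\eta$. We obtain $N$ instances with $N^{O(1)}$ nodes that are $0$-shattered by one bandwidth. The pseudo-dimension is thus $n^{\Omega(1)}$, which proves part 1.

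If $\mathsf{VP}=\mathsf{VNP}$, then $P_N$ has branching programs of size $N^{O(\log N)}$ (Valiant et al., 1983). The same argument gives pseudo-dimension $2^{\Omega(\sqrt{\log n})}$, which proves part 2. ∎

## Appendix B: Proof of Theorem 4.1

**Upper Bound.** Treat the loops as edges of cost $\tau$, and define $\mu_x$ and $s_x$ as in Section A.2. Then
$$S_{xy}=\frac{e^{-a_{xy}}}{n\sqrt{s_xs_y}},\qquad a_{xy}=\ell_{xy}-\frac{\mu_x+\mu_y}2 .$$
Put $\varphi_0(v)=-\ln\|z_v\|$ and $\varphi_j(x)=\min_y\{a_{xy}+\varphi_{j-1}(y)\}$. If $\varphi_J(u)=\infty$, then $f(u)=0$ and we reject $u$. Otherwise $n^Je^{\varphi_J(u)}f(u)$ equals
$$\sum_{u=x_J,\dots,x_0}\frac{\langle\omega,z_{x_0}\rangle}{\|z_{x_0}\|}\prod_{j=1}^J\frac{e^{-[a_{x_jx_{j-1}}+\varphi_{j-1}(x_{j-1})-\varphi_j(x_j)]}}{\sqrt{s_{x_j}s_{x_{j-1}}}},$$
summed over walks with $z_{x_0}\ne0$. Every bracket is nonnegative. Omitting the first factor gives $n^Je^{\varphi_J(u)}g(u)$, which is at least $1$ because all brackets vanish on an optimal walk.

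The replacements of Section A.2, with $K=O(n\log n+\log(1/\gamma))$, approximate both rescaled sums within $\gamma/10$. Call the approximations $\tilde f$ and $\tilde g$, and accept $u$ if $y_u\tilde f>\gamma\tilde g/2$. The resulting loss lies between $H^0_\rho$ and $H^\gamma_\rho$.

One round of comparisons fixes the $\mu_x$. Doubling finds all min-plus powers of $(a_{xy})$ up to $J$, and hence all $\varphi_j$, in $O(\log J)$ rounds of affine tests in $p+1$ variables. The final round has degree $(nK)^{O(1)}$ in $q=p+d+1$ variables. So pseudo-shattering $m\ge q$ instances requires
$$2^m\le\big(n^{O(1)}m/p\big)^{O(p\log J)}\big((nK)^{O(1)}m/q\big)^q .$$
This gives $m=O(p\log n\log J+q(\log n+\Lambda))$. Theorem 2.1 completes the upper bound.

**Lower Bound.** Apply Lemma 3.7 with $r=\lfloor\log_5\min\{J,\sqrt n\}\rfloor$ and $k=\lfloor\frac14\log_2n\rfloor$. Pad each network at its source to depth exactly $J$. It then has at most $n$ nodes. Choose the weights as in Section A.5(i), forget the directions, and add no leaves. Put $z_{v_\pm}=\pm1$, all other features $0$, and $\beta=\omega=1$.

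The only walks of length $J$ from $u$ to $v_\pm$ are the directed paths. As $M\to\infty$, all degrees tend to $1$, so
$$\frac{f(u)}{g(u)}\to\frac{Z_+-Z_-}{Z_++Z_-}.$$
This limit has sign $\sigma_i$ and absolute value at least $3/5$. Using disjoint pairs of coordinates, we $\frac14$-shatter $\lfloor p/2\rfloor rk=\Omega(p\log n\log J)$ instances. ∎
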